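\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{expl}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FT}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Gaussian Processes with Input Location Error: Exact Limits of Kriging and Consistent Nonlinear Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the prediction of a stationary Gaussian process observed at randomly perturbed locations, as the design points fill a bounded region. For a target without location error, Wang, Yue, Haaland and Wu gave a positive asymptotic upper bound on the mean squared prediction error of stochastic Kriging and of the best linear predictor, and left the limits open. We find both limits, and show that they are positive for every Mat\'ern process and every bounded, non-degenerate location error. Our main result is that nonlinear prediction removes this error entirely. For every bounded error distribution, in every dimension, the mean squared prediction error of the posterior mean tends to zero at all points whose distance from the boundary exceeds the error bound. The result covers all isotropic Mat\'ern and Gaussian correlation functions. For Mat\'ern smoothness below one we also treat unbounded errors; under normal errors, replicates at only $d+1$ design points recover the process on all of $\RR^d$. The proofs are collected in the Appendix.
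\end{abstract}

\section{Introduction}

Gaussian process models are a basic tool for predicting a function from finitely many evaluations, both in spatial statistics \citep{stein} and in computer experiments \citep{sacks}. Noise in the responses is usually handled by adding a nugget to the covariance matrix, which gives \textit{stochastic Kriging} \citep{ankenman}. Such noise averages out as the design becomes dense.

Noise in the inputs behaves differently. If a sensor is misplaced, or an actuator delivers a force only up to a tolerance, the function is evaluated at an unrecorded point near the intended one, and averaging the responses recovers a blurred function. The best linear predictor in this model is Kriging adjusting for location error (KALE) \citep{cressie}. Its analogue for a target that is also perturbed is called KALEN \citep{wyhw}; see also \citet{fanshawe}. Since the responses are not jointly Gaussian, the best of all predictors, the posterior mean, is in general nonlinear. \citet{cervone} compute it by Hybrid Monte Carlo and compare it with KALE numerically.

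The work closest to ours is \citet{wyhw}. Their Theorem 3.1 states that, as the design fills a bounded region, stochastic Kriging and KALEN have the same limiting mean squared prediction error (MSPE) at a perturbed target. At an exact target it gives a positive asymptotic upper bound for stochastic Kriging, and hence for KALE. They leave the actual behavior of these two predictors as an open problem. More recently, \citet{rahman} determine when a small normal input error reduces the MSPE of KALE, and \citet{offen} expands the posterior moments for small input error. Both keep the design fixed.

For a deterministic function, the same sampling scheme is known as Berkson regression. Nonparametric estimators there deconvolve the conditional mean of the response \citep{delaigle,proksch}. \citet{meister} handles a bounded design under normal errors by analytic continuation. Information beyond the conditional mean is used by \citet{lwang} in parametric models and by \citet{schennach} with an instrumental variable.

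In this paper, we first find the exact limiting MSPE of stochastic Kriging and of KALE. For Mat\'ern processes with bounded, non-degenerate errors, no linear predictor is consistent, whatever the design in the region. We then prove our main result, Theorem \ref{thm:main}: for every bounded error distribution, the MSPE of the posterior mean tends to zero outside a boundary strip whose width is the error bound. The positive constant in the theorem of \citet{wyhw} can thus be replaced by zero, without assuming that the error is small, smooth or symmetric. For rough Mat\'ern processes we also obtain consistency up to the boundary, under unbounded errors, and from finitely many replicated design points. We are not aware of earlier consistency results for the posterior mean in settings where KALE is inconsistent.

The paper proceeds as follows. Section \ref{sec:model} describes the model and the predictors. Section \ref{sec:linear} gives the limits for linear predictors, and Section \ref{sec:bayes} treats the posterior mean. Section \ref{sec:conclusion} discusses what remains open. All theorems are proved in the Appendix.

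\section{Gaussian Processes Observed with Location Error}\label{sec:model}

This section fixes the model, the predictors and the asymptotic framework.

\subsection{Four Predictors}

Let $f$ be a mean zero stationary Gaussian process on $\RR^d$ with continuous sample paths and covariance function $\sigma^2\Psi$, where $\Psi(u)=\int e^{i\xi^Tu}F(d\xi)$ for a probability measure $F$. Let $\Omega\subset\RR^d$ be compact and convex with nonempty interior. At deterministic design points $X=\{x_1,\ldots,x_n\}\subset\Omega$, which may be repeated, we observe
\[
y_j=f(x_j+\epsilon_j)+\delta_j,\qquad Y=(y_1,\ldots,y_n)^T.
\]
The location errors $\epsilon_j$ have a common distribution $P$, with support $S$ and characteristic function $b$. The response errors $\delta_j$ are $N(0,\tau^2)$ with $\tau\ge0$, and $f$ and all the errors are independent. The model of \citet{wyhw} has $\tau=0$. All model parameters are taken as known, and expectations are over both $f$ and the errors. We write
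\[
Ah(z)=\int h(z+s)P(ds),\qquad \Psi_S(0)=\EE\Psi(\epsilon_1-\epsilon_2)=\int|b|^2\,dF .
\]

The target is either $f(x)$ or $y(x)=f(x+\epsilon)$, where $\epsilon\sim P$ is a new independent error. KALE and KALEN are the orthogonal projections of $f(x)$ and $y(x)$ onto the linear span of $y_1,\ldots,y_n$. Stochastic Kriging with nugget $\mu>0$ and the posterior mean are
\[
\hat f_S(x)=\Psi(x-X)^T\{\Psi(X-X)+\mu I_n\}^{-1}Y,\qquad \hat f_B(x)=\EE[f(x)\mid Y],
\]
where $\Psi(x-X)=(\Psi(x-x_j))_j$ and $\Psi(X-X)=(\Psi(x_j-x_k))_{jk}$.

\subsection{Designs and Correlation Functions}

We consider a sequence of designs, not necessarily nested. A point $z$ is an \textit{accumulation site} if the number of design points in each neighborhood of $z$, counted with repetitions, tends to infinity. If the fill distance $h_X=\sup_{x\in\Omega}\min_j\|x-x_j\|$ tends to zero, then every point of $\Omega$ is an accumulation site. We do not require the design points to be well separated.

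Let $\mathcal N_\Psi$ be the reproducing kernel Hilbert space of $\Psi$ on $\RR^d$. A Mat\'ern correlation function with smoothness $\nu>0$ has spectral density proportional to $(c+\|\xi\|^2)^{-\nu-d/2}$ for some $c>0$. In that case $\mathcal N_\Psi$ is the Sobolev space $H^{\nu+d/2}(\RR^d)$ with an equivalent norm \citep[Corollary 10.13]{wendland}. The following assumption is needed only in Section \ref{sec:bayes}.

\begin{assum}\label{ass:psi}
We have $\Psi(u)=\phi(\|u\|)$ with $\phi(r)<1$ for $r>0$. Moreover, for some $\alpha\in(0,2]$,
\[
\lim_{r\downarrow0}\frac{1-\phi(sr)}{1-\phi(r)}=s^\alpha\qquad\text{for all }s>0.
\]
\end{assum}

Mat\'ern correlation functions satisfy Assumption \ref{ass:psi} with $\alpha=\min\{2\nu,2\}$. Indeed, $1-\phi(r)$ is asymptotic to a multiple of $r^{2\nu}$, $r^2\log(1/r)$ or $r^2$ when $\nu<1$, $\nu=1$ or $\nu>1$, respectively \citep[Chapter 2]{stein}. The Gaussian, powered exponential and rational quadratic correlation functions also satisfy it.

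\section{Comparison Between KALE and Stochastic Kriging}\label{sec:linear}

For the target $f(x)$, the asymptotic upper bound stated by \citet{wyhw} is
\begin{equation}\label{eq:old}
1.04\,\sigma^2\int(1-|b|)^2\,dF .
\end{equation}
The next theorem replaces it with exact limits. Its proof is in Appendix \ref{app:linear}.

\begin{theorem}\label{thm:linear}
Let $P$ be arbitrary, fix $\mu>0$ and $x\in\Omega$, and suppose $h_X\to0$.

(i) For the target $y(x)$, the MSPEs of stochastic Kriging, KALEN and $\EE[y(x)\mid Y]$ all converge to $\sigma^2(1-\Psi_S(0))$.

(ii) For the target $f(x)$, the MSPE of stochastic Kriging converges to
\[
L_S=\sigma^2\int|1-b|^2\,dF .
\]
More precisely, let $a=1-\Psi_S(0)+\tau^2/\sigma^2$. For any design with $N\ge1$ points within distance $\rho$ of $x$,
\[
\Big(\sqrt{\EE(f(x)-\hat f_S(x))^2}-\sqrt{L_S}\Big)^2
\le\sigma^2\max\Big\{1,\frac a\mu\Big\}\Big(2\sup_{\|u\|\le\rho}(1-\Psi(u))+\frac\mu N\Big).
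\]

(iii) The MSPE of KALE converges to
\[
L_K(x)=\sigma^2\sup\{h(x)^2:\ \|h\|_{\mathcal N_\Psi}\le1,\ Ah=0\text{ on }\Omega\}\le L_S .
\]
No linear predictor of $f(x)$, for any design in $\Omega$, has MSPE below $L_K(x)$.

(iv) If $\Psi$ is a Mat\'ern correlation function and $S$ is compact with more than one point, then $\inf_{x\in\Omega}L_K(x)>0$.
\end{theorem}

\begin{remark}
For stochastic Kriging and KALEN, part (i) is due to \citet{wyhw}, under more assumptions. Part (ii) is a short consequence of an inequality in their proof. When $b\ge0$, it shows that \eqref{eq:old} becomes the exact limit once $1.04$ is replaced by $1$. For general $b$, the expression \eqref{eq:old} needs correction, as the next example shows.
\end{remark}

\begin{expl}
Let $d=1$, let $\Psi$ be Mat\'ern, and let $P$ be the equal mixture of $N(\ell,\ell^{-2})$ and $N(-\ell,\ell^{-2})$. Then $b(\xi)=\cos(\ell\xi)e^{-\xi^2/(2\ell^2)}$. By dominated convergence and the Riemann--Lebesgue lemma, $L_S\to1.5\,\sigma^2$ as $\ell\to\infty$, while \eqref{eq:old} never exceeds $1.04\,\sigma^2$.
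\end{expl}

\begin{remark}\label{rem:normal}
Part (iv) does not extend to normal errors. In that case $Ah$ is real analytic and $b$ has no zeros, so $Ah=0$ on $\Omega$ forces $h=0$, and $L_K(x)=0$. This is the analytic continuation used by \citet{meister}. For bounded errors, such as those described by a tolerance, the obstruction in (iv) is always present.
\end{remark}

\section{Comparison Between Kriging and the Posterior Mean}\label{sec:bayes}

In this section we show that the information lost by linear predictors is still contained in the data.

\subsection{Bounded Location Error}

The following theorem is our main result. It is proved in Appendix \ref{app:main}.

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{ass:psi} holds and $h_X\to0$. Let $P$ be any distribution with compact support $S$, and let $\Omega_0=\{x:\ x-S\subset\operatorname{int}\Omega\}$. Then
\[
\sup_{x\in\Omega_0}\EE\big(f(x)-\hat f_B(x)\big)^2\longrightarrow0 .
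\]
\end{theorem}

Consequently, for every Mat\'ern process, every bounded non-degenerate error and every $x\in\Omega\cap\Omega_0$, the limiting MSPEs of the posterior mean, KALE and stochastic Kriging are ordered as
\[
0<L_K(x)\le L_S .
\]

\begin{remark}
If $\|\epsilon_j\|\le r$, then $\Omega_0$ contains every point of $\Omega$ at distance more than $r$ from the boundary. In general $r$ cannot be replaced by any $r'<r$. To see this, let $\Omega$ be the ball of radius $r'$ about $x$, and let $S\subset\{s:r''\le\|s\|\le r\}$ with $r'<r''<r$. Then $f$ is never evaluated in the open ball of radius $r''-r'$ about $x$. For a Mat\'ern process, $\mathcal N_\Psi$ contains a function $h$ supported in this ball with $h(x)=1$. The variance of $f(x)$ given all values outside the ball is therefore at least $\sigma^2\|h\|_{\mathcal N_\Psi}^{-2}$.
\end{remark}

\begin{expl}
Let $d=1$ and let $P$ be uniform on $[-r,r]$. Local averages of the $y_j$ reveal $Af$, whose derivative gives only the differences $f(z+r)-f(z-r)$. Local averages of $e^{i\lambda y_j}$ reveal $Ae^{i\lambda f}$, and
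\[
2r\,\frac{d}{dz}Ae^{i\lambda f}(z)=e^{i\lambda f(z+r)}-e^{i\lambda f(z-r)} .
\]
As a function of $\lambda$, this determines both $f(z+r)$ and $f(z-r)$ whenever they differ. On the other hand, the functions $\cos(\pi u/r)$ and $-\cos(\pi u/r)$ produce the same distribution of $Y$ for every design. Thus Theorem \ref{thm:main} is a property of Gaussian sample paths, and does not extend to all smooth functions.
\end{expl}

For general $P$ there is no such inversion formula. The data determine the integrals $\int we^{i\lambda f}$ when $w$ is a mixture of translates of $P$ by points of $\Omega$, and in general such weights cannot be concentrated near $x$. The proof uses three facts. First, for large $\lambda$, multiplying one such integral by the conjugate of another acts on average like multiplying the weights (Lemma \ref{lem:second}). Second, although $b$ may be very small and have many zeros, a positive proportion of all frequencies carry a well-behaved weight (Lemma \ref{lem:freq}). Summing over these frequencies keeps the resulting statistics bounded. Third, linear combinations of products of two such weights can be concentrated near $x$ (Lemma \ref{lem:prod}).

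\subsection{Rough Processes and Replicated Designs}

For rough processes the multiplication of weights can be repeated. The data then give access to the whole algebra generated by the translates of the error density. This leads to the following theorem, proved in Appendix \ref{app:rough}, which needs neither a bounded error nor a space-filling design.

\begin{theorem}\label{thm:rough}
Let $\Psi$ be Mat\'ern with $\nu<1$, and let $P$ have a continuous density $p$ that vanishes at infinity. Let $D$ be a set of accumulation sites. Suppose $x\in\RR^d$ satisfies the following conditions.

(a) There is $z\in D$ with $p(x-z)>0$.

(b) For every $u\ne x$ there is $z\in D$ with $p(u-z)\ne p(x-z)$.

\noindent Then $\EE(f(x)-\hat f_B(x))^2\to0$.
\end{theorem}

\begin{remark}
If $p$ attains its maximum only at $0$, then (a) and (b) hold with $D=\{x\}$. Hence replicates at the single nominal location $x$ recover $f(x)$. If $h_X\to0$, the posterior mean is consistent on all of $\Omega$, including the boundary, however widely the error is spread.
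\end{remark}

\begin{expl}
Let $\Psi$ be Mat\'ern with $\nu<1$, for example exponential, and let $P=N(0,\sigma_\epsilon^2I_d)$. Take a growing number of replicates at each of $d+1$ affinely independent points. A point of $\RR^d$ is determined by its distances to these points, so (a) and (b) hold for every $x$. The posterior mean is therefore consistent on all of $\RR^d$.

The number $d+1$ is the smallest possible. If all design points lie in a hyperplane, the reflection $R$ in that hyperplane shows that $(f(x),Y)$ and $(f(Rx),Y)$ have the same distribution. Then $\hat f_B(x)=\hat f_B(Rx)$, and by the triangle inequality their common MSPE is at least $\sigma^2(1-\Psi(x-Rx))/2$. This is positive off the hyperplane.
\end{expl}

\section{Conclusions and Discussion}\label{sec:conclusion}

We have found the limiting MSPE of stochastic Kriging and KALE at a target without location error, which answers the question of \citet{wyhw}. At a perturbed target, stochastic Kriging is asymptotically optimal among all predictors. At an exact target the conclusion is different. For Mat\'ern processes with bounded non-degenerate errors, the MSPE of every linear predictor stays above a positive constant, whereas the MSPE of the posterior mean tends to zero on $\Omega_0$. This gives a large-sample reason to accept the cost of Monte Carlo methods such as that of \citet{cervone}.

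Some questions remain. The proofs of Theorems \ref{thm:main} and \ref{thm:rough} use weak convergence and give no rate. For Mat\'ern smoothness $\nu\ge1$, we have not determined the limit for the posterior mean in the boundary strip, or under unbounded errors for which $L_K(x)>0$. We have also not treated estimated parameters.

\appendix

\section{Notation and Known Results}\label{app:facts}

In all proofs we rescale the responses so that $\sigma=1$. We write $B_\rho$ for the closed ball of radius $\rho$ about $0$, $|E|$ for Lebesgue measure, and
\[
\FT w(\xi)=\int e^{i\xi^Tu}w(u)\,du,\qquad e_\xi(u)=e^{-i\xi^Tu},\qquad I_\lambda(w)=\int w(u)e^{i\lambda f(u)}\,du .
\]
Let $L^2(f)$ be the space of complex square integrable random variables that are measurable with respect to $f$. Positive constants $c$ and $C$ may change from line to line. We use the following published results.

\begin{enumerate}
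\item[(F1)] \textit{Gaussian spaces} \citep{janson}. The map $G\mapsto h=\EE[Gf(\cdot)]$ is an isometry from the closed real linear span of $\{f(u):u\in\RR^d\}$ onto $\mathcal N_\Psi$. Under the probability measure with density $\exp(G-\EE G^2/2)$, the process $f$ has the law of $f+h$. These densities span a dense subspace of $L^2(f)$.

\item[(F2)] \textit{Potter's bound} \citep[Theorem 1.5.6]{bgt}. Under Assumption \ref{ass:psi} there is $r_0>0$ such that $(1-\phi(r'))/(1-\phi(r))\ge\frac12(r'/r)^{\alpha/2}$ for $0<r\le r'\le r_0$.

\item[(F3)] \textit{Jensen's inequality} \citep[Chapter II]{garnett}. If $\varphi$ is entire and bounded in the upper half-plane, then $\log|\varphi(i)|\le\pi^{-1}\int_\RR(1+s^2)^{-1}\log|\varphi(s)|\,ds$.

\item[(F4)] \textit{The Remez and Chebyshev inequalities.} Let $\Pi$ be a polynomial on $\RR^d$ of degree at most $k$. If $E\subset B_\rho$ has positive measure, then $\sup_{B_\rho}|\Pi|\le(4d|B_\rho|/|E|)^k\sup_E|\Pi|$ \citep{brudnyi}. By Chebyshev's inequality on lines through $0$, $|\Pi(\zeta)|\le(2\|\zeta\|/\rho)^k\sup_{B_\rho}|\Pi|$ for $\|\zeta\|\ge\rho$. Both bounds pass from real to complex coefficients by taking real parts of unimodular multiples of $\Pi$.

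\item[(F5)] \textit{Bernstein's inequality} \citep[Chapter 11]{boas}, applied on lines. If $w$ is integrable and supported in $B_\rho$, then $\FT w$ is Lipschitz with constant $\rho\|\FT w\|_\infty$.

\item[(F6)] \textit{The Titchmarsh--Lions theorem} \citep[Theorem 4.3.3]{hormander}. For compactly supported continuous $H_1$ and $H_2$, the convex hull of $\supp(H_1*H_2)$ is the sum of the convex hulls of $\supp H_1$ and $\supp H_2$.
\end{enumerate}

\section{Proof of Theorem \ref{thm:linear}}\label{app:linear}

Given $f$, the residuals $y_j-Af(x_j)$ are independent with mean zero. Their unconditional variance is $a$. Hence, for real $G\in L^2(f)$ and $c\in\RR^n$,
\begin{equation}\label{eq:split}
\EE(G-c^TY)^2=\EE\Big(G-\sum_jc_jAf(x_j)\Big)^2+a\|c\|^2 .
\end{equation}
The process $Af$ has spectral measure $|b|^2dF\le dF$. As in \citet{wyhw}, it follows that
\[
\EE(Af(x)-c^TY)^2\le\max\{1,a/\mu\}\Big[\EE\Big(f(x)-\sum_jc_jf(x_j)\Big)^2+\mu\|c\|^2\Big].
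\]
The stochastic Kriging weights minimize the bracket. Comparing them with equal weights on the $N$ points near $x$ gives
\begin{equation}\label{eq:sk}
\EE(Af(x)-\hat f_S(x))^2\le\max\{1,a/\mu\}\Big(2\sup_{\|u\|\le\rho}(1-\Psi(u))+\frac\mu N\Big).
\end{equation}
Since $x$ is an accumulation site, $\hat f_S(x)\to Af(x)$ in $L^2$.

\textit{Statement (i).} The variable $y(x)-Af(x)$ has mean zero given $(f,Y)$ and variance $1-\Psi_S(0)$. Thus any predictor $T$ of $y(x)$ has MSPE $1-\Psi_S(0)+\EE(Af(x)-T)^2$. The last term tends to zero for stochastic Kriging, and the other two predictors are at least as good.

\textit{Statement (ii).} We have $\EE(f(x)-Af(x))^2=L_S$. Apply the triangle inequality and \eqref{eq:sk}.

\textit{Statement (iii).} Let $\mathcal L$ be the closed linear span of $\{Af(z):z\in\Omega\}$. By \eqref{eq:split}, every linear predictor has MSPE at least $\operatorname{dist}(f(x),\mathcal L)^2$. By \eqref{eq:sk}, every finite linear combination of the $Af(z)$ is an $L^2$ limit of linear predictors. So the MSPE of KALE converges to $\operatorname{dist}(f(x),\mathcal L)^2\le L_S$. For $G$ and $h$ as in (F1), we have $\EE[G\,Af(z)]=Ah(z)$. Hence $G\perp\mathcal L$ exactly when $Ah=0$ on $\Omega$, and the squared distance equals $L_K(x)$.

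\textit{Statement (iv).} Choose $\omega\in\RR^d$ such that $\omega^T\epsilon$ is not constant. The function $z\mapsto\EE e^{z\omega^T\epsilon}$ is entire of exponential type. If it had no zeros, Hadamard's factorization would make it $e^{z\EE\omega^T\epsilon}$, and $\omega^T\epsilon$ would be constant. Let $z_0\in\mathbb C$ be a zero, and let $\psi\in C_c^\infty(\RR^d)$ be real and equal to one on $\Omega\cup(\Omega+S)$. Then
\[
h(u)=\psi(u)\operatorname{Re}e^{z_0\omega^T(u-x)}
\]
satisfies $h(x)=1$ and $Ah=0$ on $\Omega$. Its Sobolev norm is bounded uniformly in $x\in\Omega$, and $L_K(x)\ge\|h\|_{\mathcal N_\Psi}^{-2}$. \qed

\section{Two Lemmas about Nonlinear Statistics}\label{app:stat}

Let $D$ be a set of accumulation sites, and let $\GG$ be the $\sigma$-field generated by
\[
M_z(\lambda)=\int e^{i\lambda f(z+s)}P(ds),\qquad z\in D,\ \lambda\in\RR .
\]
Then $L^2(\GG)$ is a closed subspace of $L^2(f)$. The first lemma reduces consistency to measurability, in the manner of \citet{doob}.

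\begin{lemma}\label{lem:doob}
If $e^{itf(x)}\in L^2(\GG)$ for every real $t$, then $\EE(f(x)-\hat f_B(x))^2\to0$.
\end{lemma}

\begin{proof}
Fix $z\in D$ and $\lambda$. Let $\rho\to0$ so slowly that the number $N$ of design points in $z+B_\rho$ tends to infinity. The statistic
\[
e^{\tau^2\lambda^2/2}\,\frac1N\sum_{j:\,x_j\in z+B_\rho}e^{i\lambda y_j}
\]
is bounded. Given $f$, its variance is at most $e^{\tau^2\lambda^2}/N$, and its mean is the average of the corresponding $M_{x_j}(\lambda)$. Since $M_z(\lambda)$ is bounded and continuous in $z$, the statistic converges to $M_z(\lambda)$ in $L^2$.

By boundedness, every polynomial in finitely many of the $M_z(\lambda)$ is then an $L^2$ limit of functions of $Y$. These polynomials are closed under conjugation, so they are dense in $L^2(\GG)$ by the Stone--Weierstrass theorem. Finally, $f(x)=\lim_{t\to0}(e^{itf(x)}-1)/(it)$ belongs to $L^2(\GG)$, and $\hat f_B(x)$ is its best approximation by a function of $Y$.
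\end{proof}

Now suppose Assumption \ref{ass:psi} holds. For a parameter $\Lambda\to\infty$, put
\begin{equation}\label{eq:lambda}
\lambda=\{1-\phi(1/\Lambda)\}^{-1/2}.
\end{equation}
By Fatou's lemma and the inequality $1-\cos s\le s^2/2$,
\[
\lim_{r\downarrow0}\frac{1-\phi(r)}{r^2}=\frac12\int\xi_1^2\,F(d\xi)\in(0,\infty].
\]
Hence $\lambda\to\infty$ and $\lambda/\Lambda\to\kappa$ for some $\kappa\in[0,\infty)$.

Let $q$ be the continuous probability density with characteristic function $e^{-\|s\|^\alpha}$. If $\kappa>0$, then $\alpha=2$, and $f$ has a mean square gradient with covariance matrix $2\kappa^{-2}I_d$. In this case put $\Xi_u=\kappa\nabla f(u)$. If $\kappa=0$, let $\Xi_u$ be an auxiliary vector with density $q$, independent of $f$. In both cases $\Xi_u$ has density $q$ and is independent of $f(u)$.

A \textit{test variable} is a finite complex linear combination of variables $\exp(G-\EE G^2/2)$, where $G=\int\psi f$ with real $\psi\in C_c^\infty(\RR^d)$. Such $G$ are dense in the closed linear span of $f$, so by (F1) the test variables are dense in $L^2(f)$. The corresponding shift $h=\psi*\Psi$ has bounded derivatives of all orders. Fix $t\in\RR$. For $\Phi=\exp(G-\EE G^2/2)$ define
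\[
m_\Phi(u,v)=e^{ith(u)-t^2/2}\,q(v-\kappa\nabla h(u)),
\]
and extend this linearly to all test variables. The function $m_\Phi$ is continuous. By (F1), $m_\Phi(u,\cdot)$ is the density of the complex measure $E\mapsto\EE[\Phi e^{itf(u)}1\{\Xi_u\in E\}]$. Therefore
\begin{equation}\label{eq:m}
\int m_\Phi(u,v)\,dv=\EE[\Phi e^{itf(u)}],\qquad\int|m_\Phi(u,v)|\,dv\le\EE|\Phi| .
\end{equation}

The next lemma is analogous to the computation of a Wigner measure for an oscillating function \citep{lionspaul}.

\begin{lemma}\label{lem:second}
Let $\mathcal K$ be a uniformly bounded and uniformly equicontinuous family of complex functions on $\RR^d$, all supported in a ball $B$. For every real $t$ and every test variable $\Phi$, as $\Lambda\to\infty$,
\[
\Lambda^d\,\EE\Big[\Phi\,I_{\lambda+t}(g_1e_\xi)\,\overline{I_\lambda(g_2e_\xi)}\Big]
=(2\pi)^d\int g_1(u)\overline{g_2(u)}\,m_\Phi(u,\xi/\Lambda)\,du+o(1),
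\]
uniformly in $g_1,g_2\in\mathcal K$ and $\xi\in\RR^d$.
\end{lemma}

\begin{proof}
It suffices to treat $\Phi=\exp(G-\EE G^2/2)$. By (F1),
\[
\EE\big[\Phi e^{i(\lambda+t)f(u)-i\lambda f(u')}\big]
=e^{ith(u)-t^2/2}\,e^{i\lambda(h(u)-h(u'))}\,e^{-\lambda(\lambda+t)(1-\Psi(u-u'))}.
\]
Put $v=\xi/\Lambda$ and substitute $u'=u-s/\Lambda$. The left side in the lemma becomes
\[
\int_B\int_{\RR^d} g_1(u)\,e^{ith(u)-t^2/2}\,e^{-iv^Ts}\,H_\Lambda(u,s)\,ds\,du,
\]
where
\[
H_\Lambda(u,s)=\overline{g_2(u-s/\Lambda)}\,e^{i\lambda(h(u)-h(u-s/\Lambda))}\,e^{-\lambda(\lambda+t)(1-\phi(\|s\|/\Lambda))}.
\]
For each fixed $s$, Assumption \ref{ass:psi} and \eqref{eq:lambda} give
\[
H_\Lambda(u,s)\to\overline{g_2(u)}\,e^{i\kappa\nabla h(u)^Ts-\|s\|^\alpha},
\]
uniformly in $u\in B$ and $g_2\in\mathcal K$.

For domination, note that $H_\Lambda(u,s)=0$ for $u\in B$ unless $\|s\|\le\Lambda\operatorname{diam}B$. By (F2),
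\[
\lambda^2\big(1-\phi(\|s\|/\Lambda)\big)\ge c\|s\|^{\alpha/2}
\]
for $1\le\|s\|\le r_0\Lambda$. The same bound holds for $r_0\Lambda<\|s\|\le\Lambda\operatorname{diam}B$, because $1-\phi(\|s\|/\Lambda)$ is then bounded below and (F2) gives $\lambda^2\ge c\Lambda^{\alpha/2}$. Thus $|H_\Lambda(u,s)|\le C\exp(-c\|s\|^{\alpha/2})$ for large $\Lambda$. Since $|e^{-iv^Ts}|=1$, dominated convergence lets us replace $H_\Lambda$ by its limit, uniformly in $v$, $g_1$ and $g_2$. The proof is completed by the inversion formula
\[
\int e^{-i(v-\kappa\nabla h(u))^Ts-\|s\|^\alpha}\,ds=(2\pi)^dq(v-\kappa\nabla h(u)).\qedhere
\]
\end{proof}

\section{Two Lemmas about Bounded Location Error}\label{app:bounded}

Suppose $S\subset B_r$ and fix $x\in\Omega_0$. Choose $\eta>0$ with $x-S+B_{8\eta}\subset\Omega$, and put $Z=x-S+B_{6\eta}$. Fix a smooth probability density $\chi$ supported in $B_\eta$. Let $\mathcal W$ be the set of continuous complex functions $g$ with
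\[
\supp g\subset S+B_{2\eta},\qquad\int g=1,\qquad|\FT g|\le|\FT\chi| .
\]
By Fourier inversion these functions are uniformly bounded and uniformly Lipschitz. The three conditions are preserved by uniform limits, so $\mathcal W$ is compact in the supremum norm.

Call $\xi\in\RR^d$ \textit{admissible} if there are $g_\xi\in\mathcal W$ and a smooth function $\psi_\xi$ supported in $B_{2\eta}$ such that
\begin{equation}\label{eq:adm}
g_\xi e_\xi=\psi_\xi*P .
\end{equation}
No bound is imposed on the size of $\psi_\xi$. Normalized modulations of a compactly supported distribution go back to \citet{hormander63}. The combination of Fekete points and Bernstein's inequality used below is borrowed from sampling theory; see \citet{ameur} and \citet{grochenig}.

\begin{lemma}\label{lem:freq}
There is $c_0>0$ with the following property. For every $v\in\RR^d$ and $\ell>0$, and all sufficiently large $\Lambda$, the ball $\Lambda v+B_{\ell\Lambda/4}$ contains at least $c_0(\ell\Lambda)^d$ admissible frequencies whose mutual distances are at least $1/(r+\eta)$.
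\end{lemma}

\begin{proof}
\textit{Step 1: $b$ is rarely exponentially small.} For a unit vector $\omega$, the entire function $\varphi(z)=\EE e^{iz(r+\omega^T\epsilon)}$ is bounded by one in the upper half-plane. It satisfies $\varphi(i)\ge e^{-2r}$, and $|\varphi(s)|=|b(s\omega)|$ for real $s$. By (F3),
\[
\int_0^\infty\frac{-\log|b(s\omega)|}{1+s^2}\,ds\le2\pi r .
\]
The function $K^{-d-1}s^{d-1}(1+s^2)1\{s\le K\}$ is at most $2$ for $K\ge1$ and tends to zero pointwise as $K\to\infty$. Polar coordinates and dominated convergence give
\begin{equation}\label{eq:log}
\int_{B_K}-\log|b(\xi)|\,d\xi=o(K^{d+1}).
\end{equation}

\textit{Step 2: a large space of functions that peak near $\Lambda v$.} Choose $\rho>0$ with $|\FT\chi|\ge e^{-1}$ on $B_\rho$. Since $\FT\chi$ decays rapidly, there is $R\ge\rho$ such that
\[
16de^2\,\|\zeta\|\,|\FT\chi(\zeta)|\le\rho/2\qquad\text{for }\|\zeta\|\ge R .
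\]
Let $k=\lfloor\ell\Lambda/(4R)\rfloor$ and $E=\{\zeta\in B_\rho:|b(\Lambda v+k\zeta)|\ge e^{-k}\}$. By Markov's inequality and \eqref{eq:log}, $|B_\rho\setminus E|\le k^{-d-1}o(\Lambda^{d+1})$. So for large $\Lambda$ we have $k\ge1$ and $|E|\ge|B_\rho|/2$.

Let $\mathcal V$ be the space of functions $W$ of the form
\[
W(\Lambda v+k\zeta)=\Pi(\zeta)\,\{\FT\chi(\zeta)\}^k\,b(\Lambda v+k\zeta),
\]
where $\Pi$ is a complex polynomial of degree at most $k$. The $k$-fold convolution of $k^d\chi(k\,\cdot)$ is supported in $B_\eta$, and differentiation and modulation do not enlarge supports. Hence each $W\in\mathcal V$ equals $\FT(\psi*P)$ for a smooth $\psi$ supported in $B_\eta$.

On $E$ we have $|\Pi|\le e^{2k}\|W\|_\infty$. In particular $\Pi\mapsto W$ is injective, and
\[
N:=\dim\mathcal V=\binom{k+d}{d}\ge\frac{(k+1)^d}{d!}\ge c_0(\ell\Lambda)^d,\qquad c_0=\frac1{(4R)^d\,d!}.
\]
Moreover, (F4) and $|b|\le1$ show that for $\|\zeta\|\ge R$,
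\[
|W(\Lambda v+k\zeta)|\le\Big(\frac{2\|\zeta\|}{\rho}\cdot8d\cdot e^2\,|\FT\chi(\zeta)|\Big)^k\|W\|_\infty\le2^{-k}\|W\|_\infty .
\]
Thus a nonzero $W\in\mathcal V$ can attain its maximum modulus only in $\Lambda v+B_{Rk}\subset\Lambda v+B_{\ell\Lambda/4}$.

\textit{Step 3: Fekete points.} Let $V_1,\ldots,V_N$ be a basis of $\mathcal V$. These functions are continuous, linearly independent and vanish at infinity. Hence $|\det(V_i(\xi_j))|$ attains a positive maximum at some $(\xi_1,\ldots,\xi_N)\in(\RR^d)^N$. Let $W_j(\xi)$ be the determinant with $\xi_j$ replaced by $\xi$, divided by the determinant at the maximizer. Then $W_j\in\mathcal V$, and
\[
W_j(\xi_j)=1=\|W_j\|_\infty,\qquad W_j(\xi_i)=0\quad(i\ne j).
\]
By Step 2, each $\xi_j$ lies in the required ball. By (F5), $\|\xi_i-\xi_j\|\ge1/(r+\eta)$ for $i\ne j$.

Finally, write $W_j=\FT(\psi*P)$ and $\xi=\xi_j$, and put $g_\xi=\chi*\{e_{-\xi}\cdot(\psi*P)\}$. Then $\FT g_\xi=\FT\chi\cdot W_j(\xi+\cdot)$, so $g_\xi\in\mathcal W$. Equation \eqref{eq:adm} holds with $\psi_\xi=(\chi e_\xi)*\psi$.
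\end{proof}

\begin{lemma}\label{lem:prod}
Let $\beta$ be continuous and supported in $x+B_\eta$, and let $\gamma>0$. There is $C_\gamma<\infty$ such that, for every $g\in\mathcal W$, one can find finitely many $c_k\in\mathbb C$ and $z_k,z_k'\in Z$ with $\sum_k|c_k|\le C_\gamma$ and
\[
\sup_{u\in\RR^d}\Big|\beta(u)-\sum_kc_k\,g(u-z_k)\overline{g(u-z_k')}\Big|<\gamma .
\]
\end{lemma}

\begin{proof}
Coefficients and points that work for $g$ also work in a neighborhood of $g$. Since $\mathcal W$ is compact, it suffices to treat a single $g$, with no bound on the coefficients. By the Hahn--Banach theorem in $C_0(\RR^d)$, we must show that $\int\beta\,d\theta=0$ whenever $\theta$ is a finite complex measure with
\begin{equation}\label{eq:annih}
\int g(u-z)\overline{g(u-z')}\,\theta(du)=0\qquad\text{for all }z,z'\in Z .
\end{equation}
For $0<\delta\le1$, let $\theta_\delta$ be the convolution of $\theta$ with $\delta^{-d}\chi(\cdot/\delta)$. This is a continuous function, and $\theta_\delta(u)\,du$ satisfies \eqref{eq:annih} for $z,z'\in Z_1=x-S+B_{5\eta}$. As $\int\beta\theta_\delta\to\int\beta\,d\theta$, it is enough to show that $\theta_\delta=0$ on $x+B_\eta$.

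Suppose $\theta_\delta(x')\ne0$ for some $x'\in x+B_\eta$. Choose $s,s'\in\supp g$ at maximal distance, and put $\omega=s'-s$. For $u\in\supp g$, the inequality $\|u-s'\|\le\|\omega\|$ gives $\omega^T(u-s)\ge\|u-s\|^2/2$. Hence $s$ is the unique minimizer of $\omega^Tu$ on $\supp g$. In the same way, $s'$ is the unique maximizer. Both $z=x'-s$ and $x'-s'$ lie in $x-S+B_{3\eta}\subset\operatorname{int}Z_1$. Define
\[
H_1(u)=\theta_\delta(u)g(u-z),\qquad H_2(u)=\overline{g(-u)} .
\]
By \eqref{eq:annih} for $\theta_\delta$, the convolution $H_1*H_2$ vanishes on $Z_1$.

Since $\theta_\delta\ne0$ near $x'$, the point $x'$ belongs to $\supp H_1$, and it is the unique minimizer of $\omega^Tu$ there. The unique minimizer on $\supp H_2$ is $-s'$. By (F6), $x'-s'$ is the unique minimizer on the convex hull of $\supp(H_1*H_2)$, and so belongs to $\supp(H_1*H_2)$. This contradicts $x'-s'\in\operatorname{int}Z_1$.
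\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Take $D=\Omega$ in Appendix \ref{app:stat}. Fix $x\in\Omega_0$ and use the notation of Appendix \ref{app:bounded}. Let $B$ be a closed ball containing $Z+S+B_{2\eta}$; it also contains $x+B_\eta$. Fix $t\in\RR$ and a continuous function $\beta$ supported in $x+B_\eta$. We prove that
\begin{equation}\label{eq:goal}
J:=I_t(\beta)\in L^2(\GG).
\end{equation}

\textit{Step 1: a quadratic statistic.} For admissible $\xi$, $z\in Z$ and $\lambda\in\RR$, put
\[
U_\xi(z,\lambda)=I_\lambda\big(g_\xi(\cdot-z)e_\xi\big).
\]
By \eqref{eq:adm}, $U_\xi(z,\lambda)=e_\xi(z)\int\psi_\xi(z'-z)M_{z'}(\lambda)\,dz'$. The integrand is continuous and supported in $z+B_{2\eta}\subset\Omega$, so this variable is $\GG$-measurable.

Fix $\gamma>0$. For each admissible $\xi$, Lemma \ref{lem:prod} gives a function
\[
\beta_\xi(u)=\sum_kc_{\xi k}\,g_\xi(u-z_{\xi k})\overline{g_\xi(u-z'_{\xi k})},\qquad\sum_k|c_{\xi k}|\le C_\gamma,\quad\|\beta_\xi-\beta\|_\infty<\gamma .
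\]
Partition $[-L,L]^d$ into finitely many cubes $Q$ of side $\ell$. For large $\Lambda$, apply Lemma \ref{lem:freq} at the center of each cube. This gives sets $\Gamma_Q\subset\Lambda Q$ of $N_Q\ge c_0(\ell\Lambda)^d$ admissible frequencies. Frequencies from different cubes are at least $\ell\Lambda/2$ apart. Thus, for large $\Lambda$, all mutual distances in $\Gamma=\bigcup_Q\Gamma_Q$ are at least $1/(r+\eta)$. With $\lambda$ as in \eqref{eq:lambda}, define the $\GG$-measurable variable
\[
T=\frac1{(2\pi)^d}\sum_Q\frac{(\ell\Lambda)^d}{N_Q}\sum_{\xi\in\Gamma_Q}\sum_kc_{\xi k}\,U_\xi(z_{\xi k},\lambda+t)\,\overline{U_\xi(z'_{\xi k},\lambda)} .
\]

\textit{Step 2: $T$ is bounded.} For any real $\lambda'$, let $H=1_Be^{i\lambda'f}$. Fourier inversion for $g_\xi$, the bound $|\FT g_\xi|\le|\FT\chi|$ and the Cauchy--Schwarz inequality give
\[
\sup_{z\in Z}|U_\xi(z,\lambda')|^2\le C\int|\FT\chi(\zeta-\xi)|\,|\FT H(-\zeta)|^2\,d\zeta .
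\]
Because $\Gamma$ is separated and $\FT\chi$ decays rapidly, $\sum_{\xi\in\Gamma}|\FT\chi(\zeta-\xi)|\le C$ for all $\zeta$. By Plancherel's theorem,
\[
\sum_{\xi\in\Gamma}\sup_{z\in Z}|U_\xi(z,\lambda')|^2\le C|B| .
\]
Since $(\ell\Lambda)^d/N_Q\le1/c_0$, another use of the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:bounded}
|T|\le C_1C_\gamma,
\end{equation}
where $C_1$ is deterministic and does not depend on $L$, $\ell$ or $\Lambda$.

\textit{Step 3: $T$ approximates $J$ weakly.} Let $\Phi$ be a test variable. Apply Lemma \ref{lem:second} to the family $\{g(\cdot-z):g\in\mathcal W,\ z\in Z\}$. For fixed $L$ and $\ell$, as $\Lambda\to\infty$,
\[
\EE[\Phi T]=\sum_Q\frac1{N_Q}\sum_{\xi\in\Gamma_Q}\int_B\beta_\xi(u)\,\ell^dm_\Phi(u,\xi/\Lambda)\,du+o(1).
\]
Here $\xi/\Lambda\in Q$, and $m_\Phi$ is uniformly continuous on $B\times[-L,L]^d$. So replacing $\ell^dm_\Phi(u,\xi/\Lambda)$ by $\int_Qm_\Phi(u,v)\,dv$ changes the sum by an amount that tends to zero as $\ell\to0$, uniformly in $\Lambda$. By \eqref{eq:m}, replacing $\beta_\xi$ by $\beta$ then changes it by at most $\gamma|B|\,\EE|\Phi|$. What remains is
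\[
\int_B\beta(u)\int_{[-L,L]^d}m_\Phi(u,v)\,dv\,du,
\]
which tends to $\EE[\Phi J]$ as $L\to\infty$, again by \eqref{eq:m}. Choosing first $L$, then $\ell$, and then $\Lambda$, we obtain $T\in L^2(\GG)$ that satisfies \eqref{eq:bounded} and
\begin{equation}\label{eq:weak}
|\EE[\Phi(J-T)]|\le\gamma\,(|B|\,\EE|\Phi|+1).
\end{equation}

\textit{Step 4: conclusion.} Let $\Phi_0$ be the complex conjugate of $J-\EE[J\mid\GG]$. Given $\delta>0$, choose a test variable $\Phi$ with $\|\Phi-\Phi_0\|_2\le\delta$, and take $T$ from Step 3. Since $\EE[\Phi_0T]=0$, \eqref{eq:bounded} and \eqref{eq:weak} give
\[
\|\Phi_0\|_2^2=\EE[\Phi_0(J-T)]\le\delta\,(\|\beta\|_1+C_1C_\gamma)+\gamma\,\{|B|(\|\Phi_0\|_2+\delta)+1\}.
\]
The constants $C_1$ and $C_\gamma$ do not depend on $\Phi$. Letting $\delta\to0$ and then $\gamma\to0$ shows that $\Phi_0=0$, which proves \eqref{eq:goal}.

Now let $\beta$ run through probability densities whose supports shrink to $x$. Then $I_t(\beta)\to e^{itf(x)}$ in $L^2$, so $e^{itf(x)}\in L^2(\GG)$. By Lemma \ref{lem:doob}, the MSPE at $x$ tends to zero. Finally, conditional expectation is an orthogonal projection, so
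\[
\big|\,\|f(x)-\hat f_B(x)\|_2-\|f(x')-\hat f_B(x')\|_2\,\big|\le\|f(x)-f(x')\|_2=\sqrt{2(1-\Psi(x-x'))}.
\]
The root MSPEs are thus uniformly equicontinuous. Since $\Omega_0$ is bounded, their convergence is uniform on $\Omega_0$. \qed

\section{Proof of Theorem \ref{thm:rough}}\label{app:rough}

The moment bound in Step 1 follows the Fourier method for occupation measures \citep{geman}. Step 2 is analogous to the computation of the quadratic variation of Brownian local time in the space variable \citep{bouleau}. Here $\kappa=0$, and $\lambda$ in \eqref{eq:lambda} is of exact order $\Lambda^\nu$.

\textit{Step 1: a fourth moment bound.} We show that for fixed $t$, all large $\Lambda$, and all bounded integrable $w$,
\begin{equation}\label{eq:four}
\Lambda^{2d}\,\EE|I_{\lambda+t}(w)|^4\le C\big(\|w\|_1^4+\|w\|_1^2\|w\|_\infty^2\big).
\end{equation}
For $u_1,\ldots,u_4\in\RR^d$, let $V=\operatorname{Var}(f(u_1)+f(u_2)-f(u_3)-f(u_4))$ and
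\[
\Delta=\min\big\{\max(\|u_1-u_3\|,\|u_2-u_4\|),\ \max(\|u_1-u_4\|,\|u_2-u_3\|)\big\}.
\]
Suppose $\Delta>0$. Join $i\in\{1,2\}$ to $j\in\{3,4\}$ when $\|u_i-u_j\|<\Delta$. This graph has no two disjoint edges, so it has an isolated vertex. That is, some $u_i$ is at distance at least $\Delta$ from both points that enter $V$ with the opposite sign.

Fix a smooth $h_0\ge0$ supported in $B_{1/2}$ with $h_0(0)=1$. Put $\rho=\min\{\Delta,1\}$ and $h=h_0((\cdot-u_i)/\rho)$. Scaling of the Sobolev norm gives $\|h\|_{\mathcal N_\Psi}^2\le C\rho^{-2\nu}$. By (F1),
\[
1\le|h(u_1)+h(u_2)-h(u_3)-h(u_4)|^2\le V\|h\|^2_{\mathcal N_\Psi}.
\]
Hence $V\ge c\min\{\Delta,1\}^{2\nu}$. The Gaussian characteristic function now gives
\[
\EE|I_{\lambda+t}(w)|^4\le\int\prod_{j=1}^4|w(u_j)|\,\exp\big(-c\Lambda^{2\nu}\min\{\Delta,1\}^{2\nu}\big)\,du_1\cdots du_4 .
\]
The region $\Delta\ge1$ contributes at most $\|w\|_1^4e^{-c\Lambda^{2\nu}}$. Split the region $\Delta<1$ according to which pairing attains $\Delta$. Each part contributes at most
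\[
\|w\|_1^2\|w\|_\infty^2\Big(\int e^{-c\|\Lambda s\|^{2\nu}/2}\,ds\Big)^2\le C\Lambda^{-2d}\|w\|_1^2\|w\|_\infty^2 .
\]
This proves \eqref{eq:four}.

\textit{Step 2: an algebra of weights.} Let $\mathcal A$ be the vector space of real $w\in C_0(\RR^d)\cap L^1(\RR^d)$ such that $I_t(w)\in L^2(\GG)$ for all real $t$. It contains $p(\cdot-z)$ for each $z\in D$. For $w_1,w_2\in\mathcal A$, the variables
\[
T_\Lambda=\Lambda^dI_{\lambda+t}(w_1)\overline{I_\lambda(w_2)}
\]
belong to $L^2(\GG)$, and by \eqref{eq:four} they are bounded in $L^2$. For every test variable $\Phi$,
\[
\EE[\Phi T_\Lambda]\to(2\pi)^dq(0)\,\EE[\Phi I_t(w_1w_2)].
\]
For any two continuous compactly supported weights, this is Lemma \ref{lem:second} with $\xi=0$ and $\kappa=0$. It extends to $w_1$ and $w_2$ by a continuous cutoff, because \eqref{eq:four} controls the cutoff error uniformly in $\Lambda$.

Thus $T_\Lambda$ converges weakly in $L^2(f)$ to $(2\pi)^dq(0)I_t(w_1w_2)$. The subspace $L^2(\GG)$ is weakly closed, and $(2\pi)^dq(0)=\int e^{-\|s\|^{2\nu}}ds>0$. Hence $w_1w_2\in\mathcal A$.

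\textit{Step 3: localization.} Let $z_0\in D$ satisfy (a), and fix $\rho>0$. Since $p$ vanishes at infinity, $p(u-z_0)<p(x-z_0)/2$ outside a compact set. By (b) and compactness, there are $z_1,\ldots,z_m\in D$ and $c>0$ such that
\[
H(u)=\sum_{j=0}^m\{p(u-z_j)-p(x-z_j)\}^2\ge c\qquad\text{whenever }\|u-x\|\ge\rho .
\]
By Step 2, the nonnegative function $w_k=p(\cdot-z_0)(1-H/\|H\|_\infty)^k$ belongs to $\mathcal A$. Its integral outside $x+B_\rho$ is at most $(1-c/\|H\|_\infty)^k$. Its integral over the neighborhood $\{H<c/2\}$ of $x$ is at least a positive constant times $(1-c/(2\|H\|_\infty))^k$. So the mass of $w_k/\int w_k$ outside $x+B_\rho$ tends to zero as $k\to\infty$.

Since $\rho$ is arbitrary, $\mathcal A$ contains probability densities that converge weakly to the point mass at $x$. By continuity of $f$ and bounded convergence, $e^{itf(x)}\in L^2(\GG)$ for every $t$. The theorem follows from Lemma \ref{lem:doob}. \qed

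\begin{thebibliography}{99}

\bibitem[Ameur and Ortega-Cerd\`a(2012)]{ameur}
Ameur, Y. and Ortega-Cerd\`a, J. (2012). Beurling--Landau densities of weighted Fekete sets and correlation kernel estimates. \textit{Journal of Functional Analysis}, 263:1825--1861.

\bibitem[Ankenman et~al.(2010)]{ankenman}
Ankenman, B., Nelson, B. L., and Staum, J. (2010). Stochastic kriging for simulation metamodeling. \textit{Operations Research}, 58:371--382.

\bibitem[Bingham et~al.(1987)]{bgt}
Bingham, N. H., Goldie, C. M., and Teugels, J. L. (1987). \textit{Regular Variation}. Cambridge University Press.

\bibitem[Boas(1954)]{boas}
Boas, R. P. (1954). \textit{Entire Functions}. Academic Press.

\bibitem[Bouleau and Yor(1981)]{bouleau}
Bouleau, N. and Yor, M. (1981). Sur la variation quadratique des temps locaux de certaines semimartingales. \textit{C. R. Acad. Sci. Paris, S\'erie I}, 292:491--494.

\bibitem[Brudnyi and Ganzburg(1973)]{brudnyi}
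Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. \textit{Mathematics of the USSR-Izvestiya}, 7:345--356.

\bibitem[Cervone and Pillai(2015)]{cervone}
Cervone, D. and Pillai, N. S. (2015). Gaussian process regression with location errors. arXiv:1506.08256.

\bibitem[Cressie and Kornak(2003)]{cressie}
Cressie, N. and Kornak, J. (2003). Spatial statistics in the presence of location error with an application to remote sensing of the environment. \textit{Statistical Science}, 18:436--456.

\bibitem[Delaigle et~al.(2006)]{delaigle}
Delaigle, A., Hall, P., and Qiu, P. (2006). Nonparametric methods for solving the Berkson errors-in-variables problem. \textit{Journal of the Royal Statistical Society, Series B}, 68:201--220.

\bibitem[Doob(1949)]{doob}
Doob, J. L. (1949). Application of the theory of martingales. In \textit{Le Calcul des Probabilit\'es et ses Applications}, pages 23--27. CNRS.

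\bibitem[Fanshawe and Diggle(2011)]{fanshawe}
Fanshawe, T. R. and Diggle, P. J. (2011). Spatial prediction in the presence of positional error. \textit{Environmetrics}, 22:109--122.

\bibitem[Garnett(1981)]{garnett}
Garnett, J. B. (1981). \textit{Bounded Analytic Functions}. Academic Press.

\bibitem[Geman and Horowitz(1980)]{geman}
Geman, D. and Horowitz, J. (1980). Occupation densities. \textit{Annals of Probability}, 8:1--67.

\bibitem[Gr\"ochenig et~al.(2018)]{grochenig}
Gr\"ochenig, K., Haimi, A., Ortega-Cerd\`a, J., and Romero, J. L. (2018). Strict density inequalities for sampling and interpolation in weighted spaces of holomorphic functions. arXiv:1808.02703.

\bibitem[H\"ormander(1963)]{hormander63}
H\"ormander, L. (1963). Supports and singular supports of convolutions. \textit{Acta Mathematica}, 110:279--302.

\bibitem[H\"ormander(1990)]{hormander}
H\"ormander, L. (1990). \textit{The Analysis of Linear Partial Differential Operators I}, second edition. Springer.

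\bibitem[Janson(1997)]{janson}
Janson, S. (1997). \textit{Gaussian Hilbert Spaces}. Cambridge University Press.

\bibitem[Lions and Paul(1993)]{lionspaul}
Lions, P.-L. and Paul, T. (1993). Sur les mesures de Wigner. \textit{Revista Matem\'atica Iberoamericana}, 9:553--618.

\bibitem[Meister(2010)]{meister}
Meister, A. (2010). Nonparametric Berkson regression under normal measurement error and bounded design. \textit{Journal of Multivariate Analysis}, 101:1179--1189.

\bibitem[Offen(2026)]{offen}
Offen, C. (2026). Gaussian processes with general linear observations at noisy inputs: analysis and physics-informed applications. arXiv:2612.08183.

\bibitem[Proksch et~al.(2020)]{proksch}
Proksch, K., Bissantz, N., and Holzmann, H. (2020). Simultaneous inference for Berkson errors-in-variables regression under fixed design. arXiv:2009.00936.

\bibitem[Rahman and Taskin(2026)]{rahman}
Rahman, R. and Taskin, F. (2026). Gaussian process prediction under Gaussian input error: a first-order criterion for local improvement. arXiv:2611.38973.

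\bibitem[Sacks et~al.(1989)]{sacks}
Sacks, J., Welch, W. J., Mitchell, T. J., and Wynn, H. P. (1989). Design and analysis of computer experiments. \textit{Statistical Science}, 4:409--423.

\bibitem[Schennach(2013)]{schennach}
Schennach, S. M. (2013). Regressions with Berkson errors in covariates---a nonparametric approach. \textit{Annals of Statistics}, 41:1642--1668.

\bibitem[Stein(1999)]{stein}
Stein, M. L. (1999). \textit{Interpolation of Spatial Data: Some Theory for Kriging}. Springer.

\bibitem[Wang(2004)]{lwang}
Wang, L. (2004). Estimation of nonlinear models with Berkson measurement errors. \textit{Annals of Statistics}, 32:2559--2579.

\bibitem[Wang et~al.(2020)]{wyhw}
Wang, W., Yue, X., Haaland, B., and Wu, C. F. J. (2020). Gaussian processes with input location error and applications to the composite parts assembly process. arXiv:2002.01526.

\bibitem[Wendland(2004)]{wendland}
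Wendland, H. (2004). \textit{Scattered Data Approximation}. Cambridge University Press.

\end{thebibliography}

\end{document}
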